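# THE CRITICAL RATE OF ACCELERATED DISTRIBUTED OPTIMIZATION WITH DETERMINISTIC FIXED-RATE UPLINKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error feedback lets Nesterov's method run on one quantized uplink per worker per iteration. We ask how many bits per coordinate such an uplink must carry. Consider $n$ workers, an $L$-smooth convex objective, initial distance $D$, and average-smoothness constant $\ell$. Each worker uses an arbitrary deterministic encoder with $R$ bits per coordinate per round. We prove that, in high dimension, the minimax number of rounds to reach accuracy $\varepsilon$ is

$$\Theta\left(\sqrt{\frac{LD^2}{\varepsilon}}\left(1+\frac{\log\left(2\min\{n,\ell/L\}\right)}{R}\right)+\frac{\log n}{R}\right).$$

The critical rate for acceleration is therefore logarithmic in $\min\{n,\ell/L\}$, and adding workers never lowers its order. The lower bound allows unlimited memory, a free downlink, and local gradient queries, and it makes no span assumption. The upper bound is attained by **MOD-NAG**, in which workers send weighted gradient sums modulo a lattice. With $\log_2 n+\mathcal O(1)$ bits per coordinate per step, MOD-NAG converges as $\mathcal O(1/T^2)$ with no condition on the local functions beyond differentiability and no exact initialization.

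## 1 INTRODUCTION

In the parameter-server model, $n$ workers cooperate to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

and the uplink is usually the scarce resource. Error feedback (Seide et al., 2014) and gradient tracking (Richtárik et al., 2021) make biased compression usable on this link. NEOLITHIC (He et al., 2023a) and ADEF (Gao et al., 2026) combine biased compression with acceleration.

The closest prior work is EC-NAG (Anonymous, 2026), which accelerates with one compressed vector per worker per iteration. It is instantiated with the deterministic fixed-rate quantizer of Lin et al. (2022) and run at a "critical rate" of about $\frac12\log_2 d$ bits per coordinate, where the uniform quantizer starts to contract. Its guarantee depends on an average-smoothness constant $\ell$, which can be far larger than $L$. Its authors leave open whether compression error can benefit from worker averaging and whether exact tracker initialization can be removed.

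That critical rate belongs to one quantizer. We ask for the critical rate of the problem: *what is the smallest rate at which any deterministic uplink keeps Nesterov's speed, and how does it depend on $n$ and $\ell$?*

Existing lower bounds do not answer this. He et al. (2023a;b) treat zero-respecting or linear-span methods and let the adversary choose the compressor. Tsitsiklis & Luo (1987) and Korhonen & Alistarh (2021) allow arbitrary encoders, but their bounds grow only logarithmically in $1/\varepsilon$. The converse of Lin et al. (2022) takes the larger of an optimization limit and a rate limit, so it does not charge for bits at every accelerated step.

We determine the round complexity up to universal constants. The main contribution is the lower bound. It shows that deterministic workers need order $d\log(2\min\{n,\ell/L\})$ bits each to expose every new direction of a Nesterov chain, even when all local losses are convex quadratics.

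The upper bound has two branches. The $\log(\ell/L)$ branch follows in substance from the EC-NAG theorem with a fine quantizer, apart from initialization. The $\log n$ branch is new and needs no average smoothness. It builds on coding a sum without decoding its terms (Körner & Marton, 1979; Krithivasan & Pradhan, 2009). Modular quantization has been used in learning by Bonawitz et al. (2019), Lu & De Sa (2020), and Davies et al. (2021). The new ingredient is a deterministic certificate that sets the lattice scale tightly enough for acceleration.

Section 2 derives the method, Section 3 states the results, Section 4 compares them with earlier guarantees, and Section 5 concludes. The appendices contain the proofs.

## 2 PROPOSED MODULAR UPLINK FOR NAG

Write $g_t^i=\nabla f_i(x_t)$ and $g_t=\nabla f(x_t)$. Define

$$a_t=\frac{t+1}{4L},\qquad A_t=\sum_{\tau=0}^t a_\tau=\frac{(t+1)(t+2)}{8L},\qquad \beta_f(x,y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

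Nesterov's accelerated gradient method (NAG; Nesterov, 1983) uses gradients only through the sums $S_t=\sum_{\tau\le t}a_\tau g_\tau$. Worker $i$ keeps

$$H_t^i=\sum_{\tau\le t}a_\tau(g_\tau^i-g_0^i),\qquad H_0^i=H_{-1}^i=0,$$

so that $S_t=A_tg_0+\frac1n\sum_iH_t^i$. For $t\ge1$,

$$H_t^i-H_{t-1}^i-\frac{a_t}{a_{t-1}}\big(H_{t-1}^i-H_{t-2}^i\big)=a_t\big(g_t^i-g_{t-1}^i\big).\tag{2}$$

The two-lag correction of EC-NAG, at unit gain, can be read as predictive coding based on (2). We move the prediction to the server, where it can be applied to the average. The following nested-lattice primitive makes this possible.

**Lemma 1 (Modular averaging).** *Let $m$ workers hold vectors in $\mathbb R^d$ with mean $\bar h$. Suppose the server knows $p$ and $r$ with $\|\bar h-p\|\le r$, and let $\theta\in(0,1]$. There is a deterministic procedure $\mathrm{Avg}(p,r,\theta)$ in which each worker sends one of at most $(7m/\theta)^d$ symbols and the server obtains $\hat h$ with $\|\hat h-\bar h\|\le\theta r$.*

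The individual vectors may be arbitrarily large. The difficulty is to supply the radius $r$. By (2), this requires a bound on $\|g_t-g_{t-1}\|$, which no party knows. The bound $L\|x_t-x_{t-1}\|$ is too coarse for the analysis, because NAG moves quickly along flat directions. We use

$$a_t^2\|g_t-g_{t-1}\|^2\le b_t^2:=2La_t^2\,\beta_f(x_t,x_{t-1})=\frac1n\sum_{i=1}^n2La_t^2\,\beta_{f_i}(x_t,x_{t-1}).\tag{3}$$

The inequality needs only convexity and smoothness of $f$. The right-hand side is an average of scalars that the workers can compute. It is also the quantity that the Lyapunov function of NAG dissipates.

The workers are arranged in groups in one of two ways. At step $t$, each group $G$ supplies a scalar certificate $c_t^G$. Here $N$ is the total number of steps.

- **Joint mode ($\ell/L>n$).** All workers form one group, and $\theta=1/16$. The server applies Lemma 1 in dimension one to the scalars in (3) and obtains $c_t^G\in[b_t,\,b_t+D/N]$.
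- **Separate mode ($\ell/L\le n$).** Each worker is its own group, and $\theta=\sqrt{L/\ell}/16$. Its certificate is $a_t\|g_t^i-g_{t-1}^i\|$, rounded up to a multiple of $D/N$.

**Algorithm 1: MOD-NAG**

*Initialize.* Apply $\mathrm{Avg}(0,LD,1/(8N^3))$ to $g_0^1,\dots,g_0^n$ to obtain $\hat g_0$. Set $\hat S_{-1}=0$. For every group set $\hat H^G_0=\hat H^G_{-1}=0$ and $r^G_0=r^G_{-1}=0$.

*For* $t=0,\dots,N-1$:

1. If $t\ge1$, then for each group $G$ in parallel, obtain $c_t^G$ and set
$$r_t^G=c_t^G+\theta\big(3r_{t-1}^G+2r_{t-2}^G\big),\qquad p_t^G=\hat H_{t-1}^G+\frac{a_t}{a_{t-1}}\big(\hat H_{t-1}^G-\hat H_{t-2}^G\big).$$
Apply $\mathrm{Avg}(p_t^G,r_t^G,\theta)$ to $(H_t^i)_{i\in G}$ to obtain $\hat H_t^G$.
2. Let $\hat S_t$ be $A_t\hat g_0$ plus the mean of $\hat H_t^G$ over the groups.
3. Compute and broadcast $x_{t+1}$, where
$$y_{t+1}=x_t-\frac{a_t}{A_t}\big(\hat S_t-\hat S_{t-1}\big),\qquad x_{t+1}=\frac{A_ty_{t+1}+a_{t+1}(x_0-\hat S_t)}{A_{t+1}}.\tag{4}$$

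*Output* $x_N$.

No worker stores a quantization error. Errors do not accumulate, because each message encodes the whole weighted history.

## 3 THEORETICAL CONVERGENCE RESULTS

(A1) *Objective class.* Each $f_i$ is differentiable. The average $f$ is convex and $L$-smooth, and it has a minimizer $x^*$ with $\|x_0-x^*\|\le D$. Write $f^*=f(x^*)$.

(A2) *Average smoothness.* For some $\ell\in[L,\infty]$ and all $x,y$,
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2\ell\,\beta_f(x,y).$$
This is the condition used by ADEF and EC-NAG. The value $\ell=\infty$ means that no condition is imposed. If every $f_i$ is convex and $\ell$-smooth, then (A2) holds.

(A3) *Oracle.* In each round, worker $i$ may evaluate $(f_i,\nabla f_i)$ exactly at up to $K\ge1$ adaptively chosen points.

(A4) *Fixed-rate uplink.* At the end of each round, the workers simultaneously send one symbol each from an alphabet of size at most $2^{Rd}$. The downlink is free, so everyone may see all earlier messages. The output $\hat x$ is a function of the messages. All rules are deterministic Borel maps, with no limit on memory or computation. They may depend on all the parameters above.

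Let $T^*(\varepsilon)$ be the least number of rounds in which some protocol guarantees $f(\hat x)-f^*\le\varepsilon$ on every instance. Put

$$\chi=\min\{n,\ell/L\},\qquad N_\varepsilon=\sqrt{LD^2/\varepsilon}.$$

**Theorem 1 (Round complexity).** *Suppose (A1)–(A4) hold, $n\ge3$, $R>0$, and $0<\varepsilon\le10^{-7}LD^2$. For all $d\ge d_0(n,\chi,R,K,N_\varepsilon)$,*

$$T^*(\varepsilon)=\Theta\left(N_\varepsilon+\frac{N_\varepsilon\log_2(2\chi)+\log_2n}{R}\right),\tag{5}$$

*with universal implied constants.*

Theorem 1 follows from two finite-horizon statements.

**Theorem 2 (Convergence of MOD-NAG).** *Under (A1)–(A2), for all $n,d,N\ge1$, Algorithm 1 satisfies*

$$f(x_N)-f^*\le\frac{12LD^2}{(N+1)(N+2)}.$$

*Each worker sends at most $d\log_2(56nN^3)$ bits at initialization. In each step it makes one oracle call and sends at most $d\log_2(112\chi)+\mathcal O(\log(2nN))$ bits.*

**Theorem 3 (Lower bounds).** *Let $n\ge3$ and $k=1+\lfloor\log_2(2\chi)/(500R)\rfloor$. Fix $T$, let $d\ge d_0(n,\chi,R,K,T)$, and consider any $T$-round protocol satisfying (A3)–(A4).*

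*(i) There are convex quadratics $f_1,\dots,f_n$ satisfying (A1)–(A2) on which*
$$f(\hat x)-f^*\ge\frac{10^{-6}LD^2}{(\lfloor T/k\rfloor+1)^2}.$$

*(ii) If $T\le\log_2(n)/(200R)$, there are such quadratics, all with Hessian $LI$, on which $f(\hat x)-f^*\ge LD^2/400$.*

*Proof of Theorem 1.* Run Algorithm 1 with $N=\lceil\sqrt{12}\,N_\varepsilon\rceil$, splitting each message into packets of $\lfloor Rd\rfloor$ bits. Suppose $d\ge\max\{1/R,\log_2(2nN)\}$. Then a step takes $\mathcal O(1+\log(2\chi)/R)$ rounds, and initialization takes $\mathcal O(1+\log(nN)/R)$ rounds. This gives the upper bound.

For the lower bound, $N_\varepsilon\ge2000$, so Theorem 3(i) gives $T^*\ge k(N_\varepsilon/1000-1)\ge kN_\varepsilon/2000$. Theorem 3(ii) gives $T^*>\log_2(n)/(200R)$. □

The three terms in (5) are Nesterov's complexity, the cost of communicating each step, and a one-time cost of starting. Once $N_\varepsilon\ge\log n$, the complexity is $\mathcal O(N_\varepsilon)$ exactly when $R$ is at least of order

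$$R^*=\log_2\big(2\min\{n,\ell/L\}\big).$$

Below this rate, the slowdown is $\Theta(R^*/R)$.

## 4 DISCUSSION

**Worker averaging.** Take $\ell=L$ and $R<1$. Theorem 3 requires $\Omega(N_\varepsilon/R)$ rounds however large $n$ is. Independent randomized compressors behave differently. For convex $L$-smooth local losses and variance parameter $\omega$, He et al. (2023b) obtain the leading term $(1+\omega/\sqrt n)N_\varepsilon$. In their fixed-precision accounting $\omega\asymp1/R$, so this term is $\mathcal O(N_\varepsilon)$ when $n\ge R^{-2}$. No deterministic fixed-rate design can reproduce that gain. This includes designs that assign different coordinates, rotations, or codebooks to different workers.

**Average smoothness.** At a fixed contraction factor, the guarantees of ADEF and EC-NAG scale as $\sqrt{\ell/L}\,N_\varepsilon$. By (5), the optimal dependence at a fixed rate is logarithmic, and it stops growing at $\ell/L=n$. For a fixed number of workers, (A2) can be dropped. It cannot be dropped at a rate that is uniform in $n$.

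**Initialization.** We assume no bound on the local gradients $\nabla f_i(x_0)$. The exact initial exchange of EC-NAG can nevertheless be replaced by $\mathcal O(d\log(nN))$ bits per worker. Theorem 3(ii) shows that order $d\log n$ bits are necessary.

**Computation.** The lattice in Lemma 1 comes with no efficient rounding algorithm. Replacing it by $\mathbb Z^d$ makes every operation coordinate-wise and adds $\frac12\log_2d+\mathcal O(1)$ bits per coordinate. The uniform quantizer in EC-NAG pays the same overhead.

## 5 CONCLUSION AND FUTURE DIRECTIONS

Deterministic fixed-rate uplinks sustain Nesterov acceleration from a rate of order $\log(2\min\{n,\ell/L\})$, and no encoder lowers this order. The result concerns exact oracles and high dimension, and its constants are not optimized. It remains open whether randomized encoders also need $\log n$ bits per coordinate when (A2) is absent. It is also open whether Theorem 3(i) extends to workers that are given their entire local functions.

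## A CONVERGENCE ANALYSIS FOR MOD-NAG

### A.1 Proof of Lemma 1

**Step 1: A good lattice.** We recall the argument of Rogers (1950). Start from $\Lambda=\mathbb Z^d$. While some $x\in\Lambda/3$ has distance at least $1$ from $\Lambda$, replace $\Lambda$ by the lattice $\Lambda\cup(\Lambda+x)\cup(\Lambda-x)$. The minimum distance stays at least $1$ and the density triples, so the process stops. The final covering radius $\mu$ satisfies $\mu\le\mu/3+1$, so $\mu\le3/2$.

The case $r=0$ is trivial. Otherwise, rescale $\Lambda$ to have covering radius at most $\theta r$ and minimum distance at least $2\theta r/3$.

**Step 2: Coding.** Let $q=\lfloor6m/\theta\rfloor+1\le7m/\theta$. Worker $i$ rounds its vector to a nearest point $\lambda_i\in\Lambda$ and sends its class in $\Lambda/q\Lambda$, which has $q^d$ elements. The server then knows the class of $\lambda=\sum_i\lambda_i$. It also knows that $\|\lambda-mp\|\le2mr$. Distinct points of one class are at least $2q\theta r/3>4mr$ apart, so $\lambda$ is determined. The server outputs $\hat h=\lambda/m$. □

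### A.2 Analysis of NAG with inexact gradient sums

As in Gao et al. (2026) and Anonymous (2026), we use a virtual sequence and retain the Bregman terms. The gradient-norm term in the potential is familiar from analyses of the optimized gradient method of Kim & Fessler (2016).

**Lemma 2.** *Suppose (A1) holds. Let the iterates follow (4) with arbitrary $\hat S_t=S_t+e_t$, where $S_{-1}=e_{-1}=0$. Put $F_t=f(x_t)-f^*$. For every $M\ge1$,*

$$\frac{A_M}{2}F_M+\frac38\sum_{t=1}^Mb_t^2\le\frac{D^2}2+8\sum_{t=0}^{M-1}\|e_t\|^2.$$

*Proof.* Let $z_t=x_0-S_t$ and $\beta_t=\beta_f(x_t,x_{t-1})$. Define

$$\Psi_t=A_tF_t+\tfrac12\|z_t-x^*\|^2-\tfrac12a_t^2\|g_t\|^2.$$

Convexity gives $\Psi_0\le D^2/2$. Since $\|g_t\|^2\le2LF_t$ and $La_t^2\le A_t/2$, we also have $\Psi_t\ge A_tF_t/2$.

For $t\ge1$, put $d_t=(1+a_t/a_{t-1})e_{t-1}-e_{t-2}$. Convexity and (4) give

$$\begin{aligned}A_tF_t-A_{t-1}F_{t-1}&\le\langle g_t,\,A_tx_t-A_{t-1}x_{t-1}-a_tx^*\rangle-A_{t-1}\beta_t\\&=\langle g_t,\,a_t(z_{t-1}-x^*)-a_{t-1}^2g_{t-1}-a_{t-1}d_t\rangle-A_{t-1}\beta_t.\end{aligned}$$

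Expand $z_t=z_{t-1}-a_tg_t$ in $\Psi_t$, and then use $\|g_t-g_{t-1}\|^2\le2L\beta_t$ and Young's inequality:

$$\begin{aligned}\Psi_t-\Psi_{t-1}&\le\tfrac12a_{t-1}^2\|g_t-g_{t-1}\|^2-\tfrac12a_{t-1}^2\|g_t\|^2-a_{t-1}\langle g_t,d_t\rangle-A_{t-1}\beta_t\\&\le-(A_{t-1}-La_{t-1}^2)\beta_t+\tfrac12\|d_t\|^2.\end{aligned}$$

Here $A_{t-1}-La_{t-1}^2=(t^2+2t)/(16L)\ge\frac34La_t^2$. Also $\|d_t\|\le3\|e_{t-1}\|+\|e_{t-2}\|$, so $\sum_{t\le M}\|d_t\|^2\le16\sum_{t<M}\|e_t\|^2$. Summing over $t$ proves the lemma. □

### A.3 Proof of Theorem 2

We show by induction that every call to $\mathrm{Avg}$ has a valid radius. The initial call does, because $\|g_0\|\le LD$. Suppose that steps $0,\dots,M-1$ were valid, where $1\le M\le N$.

**Step 1: Error envelope.** Let bars denote means over the groups, and let $|\cdot|$ be the Euclidean norm of a sequence over $t<M$, with $b_0=0$. In both modes,

$$\theta\bar c_t\le(b_t+D/N)/16.$$

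In separate mode this uses (A2), which gives $\frac1n\sum_ia_t^2\|g_t^i-g_{t-1}^i\|^2\le(\ell/L)b_t^2$. The recursion for the radii is linear and $\theta\le1/16$, so

$$\theta|\bar r|\le\frac{\theta|\bar c|}{1-5\theta}\le\frac{|b|+D}{11}.$$

For $t<N$ we have $A_t\le N^2/(4L)$, and hence $A_t\|\hat g_0-g_0\|\le D/(32N)$. Therefore $\|e_t\|\le\theta\bar r_t+D/(32N)$, and

$$\sum_{t<M}\|e_t\|^2\le\Big(\frac{|b|+D}{8}\Big)^2\le\frac{|b|^2+D^2}{32}.$$

**Step 2: Absorption.** Lemma 2 now gives

$$\frac{A_M}2F_M+\frac18\sum_{t=1}^Mb_t^2\le\frac34D^2.\tag{6}$$

For $M=N$ this is the claimed convergence bound. For $M<N$ it gives $b_M^2\le6D^2$.

**Step 3: The next certificate.** In joint mode, apply $\mathrm{Avg}(0,6D^2,1/(12N^2))$ in dimension one to the scalars in (3). This estimates $b_M^2$ to within $D^2/(2N^2)$. Adding $D^2/(2N^2)$ and taking the square root gives $c_M^G\in[b_M,b_M+D/N]$.

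In separate mode, $a_M\|g_M^i-g_{M-1}^i\|\le\sqrt{n\ell/L}\,b_M\le3nD$. In both modes the certificate costs $\mathcal O(\log(2nN))$ bits per worker.

**Step 4: The next vector.** Average (2) over $G$. The norm of the right-hand side is at most $c_M^G$. Since $a_M/a_{M-1}\le2$, the group mean of the $H_M^i$ lies within $c_M^G+3\theta r_{M-1}^G+2\theta r_{M-2}^G=r_M^G$ of $p_M^G$. This closes the induction.

The quantity $7m/\theta$ in Lemma 1 equals $56nN^3$ at initialization, $112n$ in joint mode, and $112\sqrt{\ell/L}$ in separate mode. The bit counts follow. □

## B LOWER BOUND FOR DETERMINISTIC FIXED-RATE UPLINKS

### B.1 Hiding a common direction

The next lemma finds inputs that share a direction the messages do not reveal. The inputs are long, which makes them expensive to describe. Their pairwise inner products are bounded, which will keep the averaged objective smooth.

**Lemma 3.** *Fix integers $m,J,Q\ge1$ and $\eta\in(0,1)$. Let $E$ be a Euclidean space of sufficiently large dimension $p$. Consider a deterministic Borel protocol in which $m$ players hold vectors in $E$ and broadcast messages in rounds. Suppose each player's message sequence takes at most $2^{Jp/50}$ values, and each transcript $\tau$ specifies a subspace $Y_\tau\subset E$ of dimension at most $Q$.*

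*Then there are inputs $w^1,\dots,w^m$, with transcript $\tau$, and a unit vector $v\in E$ orthogonal to $Y_\tau$, such that*

$$|\langle w^i,v\rangle-1|\le\eta,\qquad\|w^i\|^2\le2\cdot16^J,\qquad|\langle w^i,w^l\rangle|\le18\quad(i\ne l).\tag{7}$$

Let $\gamma=\mathcal N(0,I/p)$ on $E$. We use three standard facts.

**(G1)** Every probability law $\nu$ on $E$ has a coupling with $\gamma$ whose mean squared distance is at most $(2/p)\,\mathrm{KL}(\nu\|\gamma)$ (Talagrand, 1996).

**(G2)** Let $0<\rho<1$, $\varphi:E\to[0,1]$, and $U_\rho\varphi(x)=\mathbb E_{g\sim\gamma}\,\varphi(\rho x+\sqrt{1-\rho^2}\,g)$. Reverse hypercontractivity (Borell, 1982) gives
$$\exp\big(\mathbb E_\gamma\ln U_\rho\varphi\big)\ge\|\varphi\|_{L^{1-\rho^2}(\gamma)}\ge(\mathbb E_\gamma\varphi)^{1/(1-\rho^2)}.$$

**(G3)** The density of a $\rho$-correlated pair of $\gamma$-vectors, relative to an independent pair, has second moment $(1-\rho^2)^{-p}$. For independent $g,g'\sim\gamma$ and $|t|<1$, we have $\mathbb E e^{tp\langle g,g'\rangle}=(1-t^2)^{-p/2}$. Both are Gaussian integrals.

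*Proof of Lemma 3.* We draw inputs with $J$ scales and find, for each player, a scale about which the transcript says little. We then resample the inputs with a common direction planted at those scales. Throughout, $o(1)$ refers to $p\to\infty$ with $m,J,Q,\eta$ fixed, uniformly over protocols.

**Step 1: A poorly described scale.** Draw $w^i=\sum_{s=1}^J4^sy_s^i$, with all $y^i_s\sim\gamma$ independent, and run the protocol. Call this the *original experiment*. The inputs that produce a transcript $\tau$ form a product set $\prod_iB_i(\tau)$. Given $\tau$, the tuples $y^i=(y_s^i)_s$ are therefore independent. Let $\mu_i$ be the conditional law of $y^i$, and let $\pi_i(\tau)$ be the prior probability of $B_i(\tau)$. Then

$$\mathrm{KL}(\mu_i\|\gamma^{\otimes J})=\ln(1/\pi_i(\tau)).$$

With the other inputs fixed, at most $2^{Jp/50}$ transcripts are possible, and each has probability $\pi_i(\tau)$. Hence $\pi_i(\tau)<2^{-Jp/50}/(2m)$ with probability at most $1/(2m)$. For large $p$, with probability at least $1/2$,

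$$\mathrm{KL}(\mu_i\|\gamma^{\otimes J})\le Jp/64\quad\text{for all }i.\tag{8}$$

By the chain rule, this divergence is a sum over $s$ of the expected divergence from $\gamma$ of the law of $y_s^i$ given $y_{>s}^i$. Let $s_i=s_i(\tau)$ index the smallest term, and put $\lambda_i=4^{s_i}$. Split the input into a coarse and a fine part:

$$w^i=c^i+u^i,\qquad c^i=\sum_{s>s_i}4^sy_s^i,\qquad u^i=\sum_{s\le s_i}4^sy_s^i.$$

**Step 2: Coupling one player to a fresh Gaussian.** Given $\tau$, define a joint law of $(g^i,y^i)$ as follows. Draw $y^i_{>s_i}$ from its marginal under $\mu_i$. Couple the conditional law of $y^i_{s_i}$ with $g^i\sim\gamma$ by (G1). Then draw $y^i_{<s_i}$ from its conditional law given $y^i_{\ge s_i}$.

Under this law, $y^i\sim\mu_i$, $g^i\sim\gamma$, and $c^i$ is independent of $g^i$. If (8) holds, then $\mathbb E[\|g^i-y^i_{s_i}\|^2\mid\tau]\le1/32$. By Markov's inequality, $\|g^i-y_{s_i}^i\|\le1/4$ with conditional probability at least $1/2$.

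After averaging over $\tau$, each $y^i$ has its prior law. A union bound over the values of $s_i$ shows that, with probability $1-o(1)$,

$$\|u^i\|\le1.1\lambda_i,\qquad|\langle u^i,y^i_{s_i}\rangle-\lambda_i|\le0.1\lambda_i,\qquad\|w^i\|^2\le2\cdot16^J.\tag{9}$$

Put $X_i=\langle u^i,g^i\rangle/\lambda_i$. If (9) holds and $\|g^i-y_{s_i}^i\|\le1/4$, then $X_i\in[\frac12,\frac32]$. Call $\tau$ *regular* if

$$\mathbb P\big(X_i\in[\tfrac12,\tfrac32]\mid\tau\big)\ge\tfrac14\quad\text{for every }i.$$

By Markov's inequality, with probability $1-o(1)$ the conditional failure probability of (9) is at most $1/4$ for every $i$. Together with (8), this shows that $\tau$ is regular with probability at least $1/3$ for large $p$.

For regular $\tau$, cover $[\frac12,\frac32]$ by at most $5/\eta$ intervals of length $\eta/4$. This gives a number $\alpha_i\in[\frac12,\frac32]$ such that the event

$$\mathcal E_i=\{|X_i-\alpha_i|\le\eta/8\}$$

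has conditional probability at least $\eta/20$. Set $\rho_i=1/(\alpha_i\lambda_i)$. For other transcripts set $\rho_i=0$. In both cases $\rho_i\le2/\lambda_i\le1/2$.

**Step 3: Planting the direction.** The *planted experiment* first draws $\tau$ from its original law. It then draws $g^0,\tilde g^1,\dots,\tilde g^m\sim\gamma$, independent of each other and of $\tau$, and sets

$$g^i=\rho_ig^0+\sqrt{1-\rho_i^2}\,\tilde g^i.$$

Finally it draws each $y^i$ independently from its conditional law given $(\tau,g^i)$ in Step 2. Almost surely $w^i\in B_i(\tau)$ for all $i$, so the new inputs still produce the transcript $\tau$.

For regular $\tau$, let $\varphi_i(g)=\mathbb P(\mathcal E_i\mid\tau,\,g^i=g)$. By Jensen's inequality and (G2),

$$\mathbb P\Big(\bigcap_i\mathcal E_i\,\Big|\,\tau\Big)=\mathbb E_\gamma\prod_iU_{\rho_i}\varphi_i\ge\prod_i\exp\big(\mathbb E_\gamma\ln U_{\rho_i}\varphi_i\big)\ge(\eta/20)^{4m/3}.\tag{10}$$

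This bound does not depend on $p$. We may therefore discard any event of probability $o(1)$.

**Step 4: Pairwise inner products.** For $i\ne l$, write

$$\langle w^i,w^l\rangle=\langle c^i,w^l\rangle+\langle u^i,c^l\rangle+\langle u^i,u^l\rangle.$$

Given $\tau$, the vector $c^i$ is independent of $g^i$, and hence of $y^l$. So $(\tau,c^i,y^l)$ has the same law as in the original experiment. There, different players hold independent Gaussians. A union bound over the scales shows that $|\langle c^i,w^l\rangle|\le1$ with probability $1-o(1)$. The same argument gives $|\langle u^i,c^l\rangle|\le1$.

For the last term, fix scales $s,s'$ and put $t=4^{1-s-s'}\le1/4$. Consider the event

$$\mathcal B=\{s_i=s,\ s_l=s',\ |\langle u^i,u^l\rangle|>16\}.$$

In the original experiment, the partial sums up to scales $s$ and $s'$ are multiples of independent $\gamma$-vectors. The product of the two multipliers is at most $\frac{16}{15}4^{s+s'}=\frac{64}{15t}$. By (G3) and Markov's inequality,

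$$\mathbb P_{\rm orig}(\mathcal B)\le\mathbb P\big(|\langle g,g'\rangle|>15t/4\big)\le2(1-t^2)^{-p/2}e^{-15t^2p/4}.$$

If $g^i$ and $g^l$ were independent given $\tau$, then $(\tau,y^i,y^l)$ would have its original law. In the planted experiment their correlation is $\rho_i\rho_l$, which is at most $t$ when $s_i=s$ and $s_l=s'$. Cauchy–Schwarz and (G3) give

$$\mathbb P(\mathcal B)\le(1-t^2)^{-p/2}\,\mathbb P_{\rm orig}(\mathcal B)^{1/2}\le\sqrt2\,e^{-t^2p}=o(1),$$

where we used $-\ln(1-t^2)\le\frac{16}{15}t^2$. A union bound over pairs and scales yields $|\langle w^i,w^l\rangle|\le18$ for all $i\ne l$, with probability $1-o(1)$.

**Step 5: The common direction.** Let $v$ be the normalized projection of $g^0$ onto $Y_\tau^\perp$. Since $g^0$ is independent of $\tau$, we have $\|v-g^0\|\to0$ in probability. Write

$$\langle w^i,g^0\rangle=\rho_i\langle u^i,g^i\rangle+\rho_i\langle c^i,g^i\rangle+\langle w^i,g^0-\rho_ig^i\rangle.$$

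Given $\tau$, the vector $g^0-\rho_ig^i$ is a centered Gaussian with covariance at most $I/p$, independent of $(g^i,y^i)$. Also, $c^i$ is independent of $g^i$. By the norm bounds in (9), the last two terms tend to zero in probability.

On $\mathcal E_i$, the first term equals $X_i/\alpha_i$, which is within $\eta/4$ of $1$. By (10), all the bounds in (7) hold together with positive probability when $p$ is large. □

### B.2 Proof of Theorem 3

We use a resisting oracle (Nemirovski & Yudin, 1983) and the even–odd splitting of a chain due to Arjevani & Shamir (2015). Lemma 3 supplies each link. Translate so that $x_0=0$, and put

$$J=1+\lfloor\log_{16}\chi\rfloor,\qquad N=\lfloor T/k\rfloor+1,\qquad\eta=\frac1{100N}.$$

Then $16^J\le16\chi$. Also $\log_2(2\chi)\le5J$, so $(k-1)R\le J/100$.

**Step 1: The instance.** Partition the workers into groups $G_0,G_1,G_2$ of sizes $n_0,n_1,n_2\ge n/5$. For $j=1,\dots,N$, we will choose a unit vector $v_j$ and vectors $(w_j^i)_{i\in G_{j\bmod2}}$ that satisfy (7). Vectors with different indices $j$ will be orthogonal. Write

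$$\xi_0=1,\qquad\xi_j=\langle v_j,x\rangle,\qquad x_\perp=x-\sum_{j=1}^N\xi_jv_j.$$

Define

$$f_i(x)=\begin{cases}\dfrac n{2n_a}\displaystyle\sum_{j\equiv a\ (\mathrm{mod}\ 2)}\big(\langle w_j^i,x\rangle-\xi_{j-1}\big)^2,&i\in G_a,\ a\in\{0,1\},\\[3mm]\dfrac n{2n_2}\|x_\perp\|^2,&i\in G_2.\end{cases}$$

We call the summand with index $j$ the $j$-th *link*.

By (7) and Gershgorin's theorem, the Gram matrix of $(w_j^i)_i$ has norm at most $32\chi+18n_a\le178n_a$. Hence $f$ is smooth with constant $2\cdot178+2+1\le360$. Each $f_i$ is convex and smooth with constant at most $5(64\chi+2)\le360\chi$. Thus (A2) holds with the required ratio $\ell/L$ when $L=360$.

**Step 2: Choosing the vectors.** Divide time into $N$ epochs of $k$ rounds, adding idle rounds at the end. Since $T<Nk$, the output is determined after the first $k-1$ rounds of epoch $N$.

At the start of epoch $j$, let $E_j$ be the orthogonal complement of all vectors chosen so far and all points queried so far. For large $d$, we have $\dim E_j\ge d/2$. Call the workers in $G_{j\bmod2}$ *active*.

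During this epoch, answer queries with truncated functions: delete all links after the $j$-th, and define $x_\perp$ using only $v_1,\dots,v_{j-1}$. These answers do not involve $v_j$. The vector $w_j^i$ affects only the answers given to the active worker $i$.

The first $k-1$ rounds of the epoch therefore form a protocol among the active workers, with inputs $w_j^i\in E_j$. The messages of the other workers are functions of its transcript $\tau$. Each active worker sends at most $(k-1)Rd\le J\dim(E_j)/50$ bits.

The transcript also determines every query made by an inactive worker in all $k$ rounds of the epoch. If $j=N$, it determines $\hat x$ as well. Let $Y_\tau$ be the span of the projections of these points onto $E_j$. Its dimension is at most $nKk+1$. Choose $v_j$ and the $w_j^i$ by Lemma 3, and complete the epoch with these inputs.

**Step 3: Consistency.** Let $x$ be queried in epoch $j$. All vectors with index greater than $j$ are orthogonal to $x$. So links $j+2,\dots,N$ have zero value and zero gradient at $x$.

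Link $j+1$ and the term $\|x_\perp\|^2$ belong to inactive workers, whose queries also satisfy $\xi_j=0$. At those queries, link $j+1$ has zero value and gradient, and the truncation does not change $x_\perp$. Every answer therefore agrees with the final instance. The protocol's output on that instance satisfies $\langle v_N,\hat x\rangle=0$.

**Step 4: The optimality gap.** Let $\bar w_j$ be the mean of the $w_j^i$, and write $\bar w_j=\bar\alpha_jv_j+r_j$ with $r_j\perp v_j$. Then $|\bar\alpha_j-1|\le\eta$ and $\|r_j\|\le\sqrt{178}\le14$. The $r_j$ are orthogonal to each other and to all of $v_1,\dots,v_N$.

For any $x$, put $\zeta_j=\langle\bar w_j,x\rangle-\xi_{j-1}$. Jensen's inequality gives $2f(x)\ge\|\zeta\|^2+\|x_\perp\|^2$. Moreover,

$$\xi_j-\xi_{j-1}=\zeta_j-\langle r_j,x_\perp\rangle-(\bar\alpha_j-1)\xi_j.$$

Let $\Delta^2=\sum_{j=1}^N(\xi_j-\xi_{j-1})^2$ and $\xi=(\xi_1,\dots,\xi_N)$. Then $|\xi_j-1|\le\sqrt N\Delta$, so $\|\xi\|\le\sqrt N+N\Delta$. The triangle inequality gives $\Delta\le\|\zeta\|+14\|x_\perp\|+\eta\|\xi\|$, and hence

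$$0.99\,\Delta\le20\sqrt{f(x)}+0.01/\sqrt N.\tag{11}$$

At $x=\sum_jv_j$ we have $f(x)\le N\eta^2/2$, so $f^*\le5\cdot10^{-5}/N$. The nonnegative quadratic $f$ has a minimizer $x^*$. There, (11) gives $\Delta\le0.16/\sqrt N$, and $\|x^*_\perp\|\le0.01$. Thus $\|x^*\|\le2\sqrt N$.

At $\hat x$ we have $\xi_N=0$, so $\Delta\ge1/\sqrt N$. Then (11) gives $f(\hat x)\ge0.0024/N$, and

$$f(\hat x)-f^*\ge\frac1{500N}\ge\frac{10^{-6}LD^2}{N^2}\qquad\text{for }L=360,\quad D=2\sqrt N.$$

Rescaling the argument and the function values proves part (i) for all $L$ and $D$.

**Step 5: The cost of starting.** For part (ii), take $f_i(x)=\frac12\|x\|^2-\langle w^i,x\rangle$ and $J=1+\lfloor\log_{16}n\rfloor$. Each worker sends at most $TRd\le Jd/50$ bits. Apply Lemma 3 to the whole protocol, with $m=n$, $\eta=1/2$, and $Y_\tau=\operatorname{span}\{\hat x\}$.

The minimizer is the mean $\bar w$ of the inputs. By (7), $\|\bar w\|^2\le32+18=50$. Therefore

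$$f(\hat x)-f^*=\tfrac12\|\hat x-\bar w\|^2\ge\tfrac12\langle\bar w,v\rangle^2\ge\tfrac18.$$

This equals $LD^2/400$ for $L=1$ and $D^2=50$. Rescaling completes the proof. □
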